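# The exact range of local matching indicators for random transport with concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson demands and supplies of equal intensity in $\mathbf R$, matched optimally for a concave power cost of exponent $\gamma<1$. We determine how far one has to look to find the partner of a point. The probability that distance $L$ does not suffice is of order $L^{-1/2}$ if $\gamma<1/2$, of order $L^{-1/2}\log L$ if $\gamma=1/2$, and of order $L^{\gamma-1}$ if $\gamma>1/2$. Local matching indicators achieve this range, and no other rule does better. The proof rests on a conservation law for the points that the indicators leave unmatched.

## 1. Introduction

For a convex cost on the line, the partner of a point is given by its rank, and therefore depends on the whole configuration. For a concave cost, optimal plans are nested [4], and many edges can be recognized without looking far. Delon, Salomon and Sobolevski [1, 2] made this into a rule: the signs of their *local matching indicators* certify that certain neighbors are matched, whatever lies further away. A related device underlies the $O(N\log N)$ algorithm of Buss and Yianilos [5]. These works leave open how local the problem really is.

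The closest result is due to Holroyd, Janson and Wästlund [6]. For two Poisson processes and a power cost of exponent $\gamma<1$, they show that there is a unique minimal matching. Its edge length exceeds $L$ with probability $O(L^{-1/2})$, and the exponent $1/2$ is optimal. For the *coding radius*, the distance to be examined in order to find a partner, they obtain a tail $O(L^{-\alpha})$ with an unspecified $\alpha(\gamma)>0$.

We determine this tail up to constants for every real $\gamma<1$. Its exponent is $\min(1/2,1-\gamma)$, with a logarithmic correction at $\gamma=1/2$. Thus there is a transition. Below $1/2$, the coding radius has the same tail exponent as the edge length. Above $1/2$ its tail is heavier, with an exponent that varies continuously with the cost. The value $1/2$ is also known as a threshold for the total cost [7, 8], where it reflects the tail of the edge length.

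The method is to solve the problem in a window under two extreme boundary conditions. The two solutions disagree exactly at the points that the indicators cannot match. Summing the difference of their costs over all chains gives an exact identity for a weighted count of these points. This step is in the spirit of the argument of Aizenman and Wehr [9] for random fields. The rest of the work consists in removing the weights without losing more than a constant factor.

## 2. Setting of the problem

Fix a real $\gamma<1$. Put $g(x)=x^\gamma/\gamma$, or $g(x)=\log x$ if $\gamma=0$, so that $g'(x)=x^{\gamma-1}$. The cost is $c(x,y)=g(|x-y|)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\gamma$.

Let the demands $P$ and the supplies $Q$ be independent Poisson processes of intensity $1/2$. A perfect matching of $P$ with $Q$ is *minimal* if no rematching of finitely many of its edges lowers their cost. Almost surely there is exactly one minimal matching $M^\star$ [6, Theorems 1 and 2].

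Add a point at the origin. A random variable $R'$ is a *coding radius* if, for every $L$, the configuration in $[-L,L]$ almost surely determines whether $R'\le L$ and, when this holds, the partner of $0$ in $M^\star$.

**Theorem 1.** *There is an almost surely smallest coding radius $R$. It is the radius of the smallest centered window in which the local matching indicators match the origin. For $L\ge2$,*
$$
\mathbf P(R>L)\asymp
\begin{cases}
L^{-1/2}, & \gamma<1/2,\\
L^{-1/2}\log L, & \gamma=1/2,\\
L^{\gamma-1}, & 1/2<\gamma<1.
\end{cases}
$$

The first two assertions are proved in Section 4, the upper bound in Section 6 and the lower bound in Section 7.

## 3. Chains

Let $F$ be the integer-valued function that jumps by $+1$ at each demand and by $-1$ at each supply. For $k\in\mathbf Z$, let $\sigma_k$ equal $+$ where $F\ge k$ and $-$ elsewhere. The jumps of $\sigma_k$ form the *chain* of level $k$. Edges of $M^\star$ do not cross [4], so matched points belong to the same chain.

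For a finite set $Y$ of even size, let $W(Y)$ be the least cost of a perfect matching of $Y$, with types ignored. Optimal matchings do not cross, since $g$ is increasing. If $Y$ consists of consecutive points of a chain, they therefore join demands to supplies. We may thus forget the types.

A *profile* on a window $J=[a,b]$ is a function $J\to\{-,+\}$ with finitely many jumps. Its maximal intervals of constancy are its *runs*. We write $+^t$ and $-^t$ for the constant profiles of length $t$, denote concatenation by juxtaposition, and write $|w|$ for the length of $w$.

We need some standard facts about the simple random walk $S$ with jump rate $1$. Its hitting time of $j\ge1$ has density $\mu_j(y)=(j/y)\,\mathbf P(S_y=j)$. Seen from a point at the origin, the runs of the chain of that point have independent lengths with density $\mu=\mu_1$. For $\ell\ge1$ put
$$
\kappa_\ell(y)=\ell^{1/2}(\ell+y)^{-3/2}.
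$$
We have $\mathbf P(S_y=j)\lesssim y^{-1/2}$, with a matching lower bound for $1\le j\le\sqrt y$. It follows that
$$
\mu\asymp\kappa_1,\qquad \mu_j(y)\lesssim j\,y^{-3/2},\qquad
\kappa_\ell\lesssim \ell^{-1/2}\sum_{j\ge1}e^{-j/\sqrt\ell}\mu_j. \tag{1}
$$
For the last bound, keep the terms $j\le\min(\sqrt y,\sqrt\ell)$ if $y\ge1$, and the term $j=1$ otherwise.

Finally, cut an interval of length $L$ into $3n$ equal cells. Call two cells $e,e'$ *ordered* if $\max_eS\le\min_{e'}S$. For every level, the profile is then constant on at least one of the two. The first and last of three consecutive cells are ordered with probability bounded below, whatever their length: for bounded lengths it suffices that no jump occurs, and for large lengths Donsker's theorem applies. So the probability that there is no ordered pair decays exponentially in $n$. If $t$ is the cell length for the first $n$ that gives an ordered pair, then
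$$
\text{every moment of } L/t \text{ is bounded uniformly in } L>0. \tag{2}
$$

## 4. Local matching indicators

Let $\sigma$ be a profile on $[a,b]$, with set of jumps $X\subset(a,b)$. Let $X^\pm$ be the set of jumps after $\sigma$ is extended by $\pm$ outside the window. Both sets have even size, and each of $a,b$ belongs to exactly one of them. Define
$$
D(\sigma)=W(X^-)-W(X^+).
$$

Call $\sigma$ *generic* if every even subset of $X\cup\{a,b\}$ has a unique optimal matching. A tie is a non-trivial analytic relation between the positions (compare [6, Proposition 9]), so non-generic profiles are negligible in all the probabilities and integrals below. We argue with generic profiles. As long as the points remain distinct, $D$ is locally Lipschitz in their positions, and inequalities between its values extend by continuity.

Let $M^\pm$ be the optimal matching of $X^\pm$. The edges common to $M^+$ and $M^-$ are called *forced*.

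**Lemma 2.** *The other edges of $M^+$ and $M^-$ form a single increasing path $a=v_0<v_1<\dots<v_n=b$. Every forced edge lies inside one of the intervals $(v_{i-1},v_i)$.*

**Proof.** The symmetric difference of $M^+$ and $M^-$ consists of an alternating path from $a$ to $b$ and of alternating cycles. Cycles are excluded by uniqueness.

Visit the vertices of the path in increasing order instead, and give the new edges alternately to the two matchings. This yields matchings of $X^+$ and $X^-$. Their total cost is not larger, because the increasing path is a minimum spanning tree. By uniqueness the path was already increasing.

A forced edge crosses no edge of the path, which gives the last claim. $\square$

We call $v_1,\dots,v_{n-1}$ the *free points* and the intervals $[v_{i-1},v_i]$ the *blocks*. The first and last runs of a block have the same sign, which we call its sign. The $+$ blocks are edges of $M^-$ and the $-$ blocks are edges of $M^+$. Hence
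$$
D(\sigma)=\sum_{B\text{ block}}\operatorname{sign}(B)\,g(|B|). \tag{3}
$$
If a forced edge $(y,z)$ lies in a block $[u,v]$, then $c(u,v)+c(y,z)\le c(u,y)+c(z,v)$. This gives McCann's rule of three [4]:
$$
z-y<\min(y-u,\;v-z). \tag{4}
$$

The next lemma is a form of the preservation of hidden arcs [3, Theorem 5]. We include a short proof.

**Lemma 3.** *Let $Y$ be a finite set with a unique optimal perfect matching $M$, and suppose that $Y\cap(a,b)=X$. Then $M$ contains every forced edge.*

**Proof.** Let $[u,v]$ be a block, let $Z=X\cap(u,v)$, and let $C$ be the set of forced edges on $Z$. Then $C$ is optimal for $Z$, and $W(Z\cup\{u,v\})=W(Z)+c(u,v)$. If no edge of $M$ leaves $Z$, then $C\subset M$.

Otherwise there is a path in $Z$ that alternates between $C$ and $M$, begins and ends with edges of $C$, and whose ends $s<s'$ are matched by $M$ to points $y,y'\notin(u,v)$. Let $\theta$ be the cost of its $M$-edges minus that of its $C$-edges. Switch $C$ along the path and add $(u,s)$ and $(s',v)$. This matches $Z\cup\{u,v\}$, so
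$$
\theta\ge c(u,v)-c(u,s)-c(s',v).
$$
Now switch $M$ along the path and join $y$ to $y'$. The cost changes by at most
$$
[c(y,y')-c(y,s)-c(s',y')]-[c(u,v)-c(u,s)-c(s',v)].
$$
Since $M$ does not cross, there are three cases.

* If $y\le u$ and $y'\ge v$, this quantity is nonpositive by concavity.
* If $y'<y\le u$, it is negative, because $c(y,y')<c(s',y')$, $c(u,s)\le c(y,s)$ and $c(s',v)<c(u,v)$.
* The case $v\le y'<y$ is symmetric.

Each case contradicts the assumption on $M$. $\square$

We shall use three consequences.

**(a)** Forced edges remain forced when the window is enlarged. So when the window shrinks, a free point that stays inside remains free, and its two blocks can only shrink.

**(b)** A block, taken as a window, has no free point. By (a), it is a block of every smaller window that contains it.

**(c)** If a subwindow has no free point, erasing the jumps inside it changes neither the blocks nor $D$. Indeed, $M^+$ and $M^-$ both match these jumps among themselves, in the same way.

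**Lemma 4.** *There is $\Lambda=\Lambda(\gamma)\ge1$ such that $+^r\,w\,+^{r'}$ and $-^r\,w\,-^{r'}$ have no free point when $r,r'\ge\Lambda|w|$.*

**Proof.** Consider the first profile, and scale so that $|w|=1$. If $(a,b)\notin M^-$, compare $M^-$ with the matching in which $a$ is joined to $b$ and their two partners are joined together. This gives
$$
g(r)+g(r')-g(r+r'+1)\le g(1).
$$
The left side increases in $r$ and in $r'$. As $r=r'\to\infty$, it tends to $+\infty$ if $\gamma\ge0$, and to $0>g(1)$ if $\gamma<0$. So the inequality fails for large $\Lambda$. $\square$

List the jumps and the two ends of the window as $x_0<\dots<x_n$. The indicators of [1] are
$$
I(i,j)=c(x_i,x_j)-\sum_{r=i}^{j-1}(-1)^{r-i}c(x_r,x_{r+1}),\qquad j-i\ge3\text{ odd}.
$$
The rule is to choose a negative indicator with $j-i$ minimal, to match $x_{i+1},\dots,x_{j-1}$ in consecutive pairs, to erase these points, and to repeat. The only change from [1] is that the ends of the window are included in the list.

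**Lemma 5.** *The rule produces exactly the forced edges.*

**Proof.** If all jumps are free, $M^+$ and $M^-$ are the two matchings by neighbors, and a negative indicator would improve one of them.

Conversely, suppose that all indicators are nonnegative. Define $u_0=0$ and $u_{r+1}=u_r+(-1)^rc(x_r,x_{r+1})$. For $i$ even and $j$ odd we have $c(x_i,x_j)\ge u_j-u_i$, with equality for neighbors. Thus the matching by neighbors is optimal on every even set of consecutive points, and all jumps are free.

Let $I(i,j)$ be a negative indicator with $j-i$ minimal. Suppose the window $[x_i,x_j]$ had several blocks. Inside each of them all indicators are nonnegative, so by (b) none of them contains a jump in its interior. All jumps of this window would then be free, which is impossible. So $[x_i,x_j]$ has no free point. Its inner points are matched by neighbors, by the previous paragraph, and these edges are forced by (a).

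By (c), erasing them preserves the free points. When the rule stops, all remaining jumps are free. $\square$

**Proof of the first two assertions of Theorem 1.** Let $R$ be the infimum of the $L$ such that $0$ is not free, for its own chain, in $[-L,L]$. For fixed $L$, the events $\{R>L\}$ and $\{0\text{ is free in }[-L,L]\}$ agree almost surely. Apply Lemma 3 to a finite stretch of the chain that is closed under $M^\star$ and contains all its points in the window. It shows that forced edges belong to $M^\star$, so $R$ is a coding radius.

Condition on a configuration in $[-L,L]$ for which $0$ is free, and choose a sign. With positive probability, the points of the chain in a much larger window are exactly those of $X^\pm$, except that the ends of the small window are moved slightly outwards. By Lemmas 3 and 4, $M^\star$ then matches these points as $M^\pm$ does. The partners of $0$ in $M^+$ and $M^-$ lie on opposite sides of $0$, so its partner is not determined. Hence every coding radius is at least $R$. $\square$

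From now on we write $\pi(L)=\mathbf P(R>L)$.

## 5. A conservation law

For a free point $x$ whose left and right blocks have lengths $\ell_-$ and $\ell_+$, put
$$
\varphi(x)=g'(\ell_-)+g'(\ell_+).
$$
Put $\varphi(x)=0$ if $x$ is not a free point. By (a), $\varphi(x)$ can only increase when the window shrinks.

**Lemma 6.** *Let $\sigma\le\sigma'$ be profiles on the same window. If $\gamma\le0$, assume that they agree near its two ends. Then*
$$
D(\sigma')-D(\sigma)=\int_{\{\sigma<\sigma'\}}\varphi(x)\,dx\ \ge0,
$$
*where $\varphi(x)$ is computed for the profile equal to $\sigma'$ on the left of $x$ and to $\sigma$ on its right.*

**Proof.** As $x$ crosses the window, this profile passes from $\sigma$ to $\sigma'$. It changes only when $\sigma(x)<\sigma'(x)$. Then $x$ is a jump from $+$ to $-$, and the derivative of $D$ is $\varphi(x)$ by (3).

It remains to check continuity when a run appears or disappears. A very short inner run has no effect on $D$, by Lemma 4 and (c). For a run at an end of the window we have $\gamma>0$. Then $c$ is a continuous metric, and two coinciding points can be removed without changing $W$. $\square$

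Take $\sigma=\sigma_k$ and $\sigma'=\sigma_{k-h}$ with $h\ge1$. Denote the integrand by $\varphi_{k,h}$, extended by zero outside $\{\sigma<\sigma'\}$. If $\gamma>0$, the sum over $k$ telescopes, and we obtain the deterministic identity
$$
\sum_{k\in\mathbf Z}\int_J\varphi_{k,h}(x)\,dx=2h\,g(|J|). \tag{5}
$$

Let $f_h(L_1,L_2)=\mathbf E\sum_k\varphi_{k,h}(0)$, for the window $[-L_1,L_2]$ and with no point added at $0$. This is nonincreasing in $L_1$ and $L_2$. Let $\Phi_L(y,y')$ be the mean of $\varphi(0)$ in $[-L,L]$ when $0$ is a jump between runs of lengths $y$ and $y'$, and the other runs are independent with density $\mu$. The function $\Phi_L$ is symmetric. Only the $h$ levels with $1\le k-F(0)\le h$ contribute to $f_h$, so
$$
f_h(L,L)=\sum_{\substack{i,j\ge1\\ i+j=h+1}}\iint\mu_i(y)\mu_j(y')\Phi_L(y,y')\,dy\,dy'. \tag{6}
$$
The jump size $h$ thus selects runs of length about $h^2$. Define
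$$
\Psi(\ell,L)=\iint\kappa_\ell(y)\kappa_\ell(y')\Phi_L(y,y')\,dy\,dy'.
$$

**Lemma 7.** *For all $\gamma<1$, $L>0$, $h\ge1$ and $\ell\ge1$,*
$$
f_h(L,L)\lesssim hL^{\gamma-1},\qquad \Psi(\ell,L)\lesssim L^{\gamma-1}.
$$

**Proof.** The second bound follows from the first, since (1) and (6) give
$$
\Psi(\ell,L)\lesssim\ell^{-1}\sum_{h\ge1} e^{-h/\sqrt\ell}f_h(L,L).
$$
For $\gamma>0$ the first follows from (5). The following variant works for every $\gamma$.

Take the window $[0,3L]$ and restrict $x$ to $[L,2L]$. In each outer third choose an ordered pair of cells as in (2), and let $t$ be the smaller of the two cell lengths. For every $k$, the profile $\sigma_{k-h}$ is constant on one of the left cells and $\sigma_k$ is constant on one of the right cells. Sort the levels into $16$ classes according to these two cells and their signs.

Fix a class, and shrink the window to the convex hull of its two cells. Let $K(w)$ be the value of $D$ when the cells carry the given signs and the profile between them is $w$. By Lemma 6, the contribution of the class to $\sum_k\int_L^{2L}\varphi_{k,h}$ is at most
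$$
\sum_{k\in\mathbf Z}[K(\sigma_{k-h})-K(\sigma_k)]=h\,[K(+)-K(-)]\le2h\,[g(3L)-g(t)].
$$
The last step is a direct computation for profiles with at most three runs. Taking expectations and using (2),
$$
Lf_h(3L,3L)\le32\,hL^\gamma\,\mathbf E[g(3)-g(t/L)]\lesssim hL^\gamma.\qquad\square
$$

Given profiles $\lambda$ and $\rho$, define the influence of an interval of length $m$ placed between them:
$$
\Delta(m)=D(\lambda\,{+^m}\,\rho)-D(\lambda\,{-^m}\,\rho).
$$
We read the runs of $\lambda$ and $\rho$ outwards from this interval. A random profile on a half-line is *$(A,\ell)$-regular* if its runs are independent, the first has a fixed sign and a density at most $A\kappa_\ell$ on $[\ell,\infty)$, and the others have density $\mu$.

**Lemma 8.** *Let $A,\ell\ge1$ and $L\ge2\Lambda\ell$. Let $\lambda,\rho$ be independent $(A,\ell)$-regular profiles, cut at lengths at least $2L$ that may depend on $m$. Then*
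$$
\int_\ell^{2\ell}\mathbf E\Delta(m)\,dm\lesssim A^2\ell^2\,\Psi(\ell,L).
$$

**Proof.** Let $r,r'$ be the lengths of the two first runs. Suppose first that their signs differ. By reflection we may assume that the left one is $+$. Lemma 6 expresses $\Delta(m)$ through a moving jump between runs of lengths $r+x$ and $r'+m-x$. Thus the integral is at most
$$
\int_0^{2\ell}\!\!\int_0^{2\ell}\mathbf E\,\Phi_L(r+x,r'+x')\,dx\,dx'.
$$
The claim follows because $\mathbf P(y-2\ell\le r\le y)\lesssim A\ell\,\kappa_\ell(y)$ for all $y>0$, and likewise for $r'$.

Suppose now that the signs agree. By Lemma 4 and (c), $\Delta(m)=0$ unless $r<2\Lambda\ell$ or $r'<2\Lambda\ell$. On the event $r'<2\Lambda\ell$, condition on $r'$ and include this run in the interval. By Lemma 6 this can only increase the influence. The new first run on the right has the opposite sign and density $\mu$, and a length at least $L$ remains on that side. The preceding computation applies, with $x,x'\le(2+2\Lambda)\ell$. The other event is symmetric. $\square$

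## 6. The upper bound

We first show that, when the influence is small, a block can occur only if the length of a given run is finely tuned.

**Lemma 9.** *Consider the profile $\sigma(d)=\lambda\,w_1\,e_d\,w_2\,\rho$, where $|w_1|=|w_2|=2\ell$ and $e_d$ is a run of fixed sign and length $d$. Let $\mathcal A$ be the set of $d$ for which $e_d$ lies in a block of length in $[\ell,2\ell)$. Then its Lebesgue measure satisfies*
$$
g'(2\ell)\,|\mathcal A|\le12\,\Delta(m)\qquad\text{for every }m\ge6\ell.
$$

**Proof.** Split $\mathcal A\subset(0,2\ell)$ into twelve classes, according to the sign of the block and to which of six intervals of length $\ell/3$ contains $d$. We bound the diameter of each class. Take $d_1<d_2$ in one class, with blocks $B_1,B_2$. By symmetry, assume that their sign is $+$.

Call a run *exposed* if no forced edge covers it. The first and last runs of a block are exposed. No edge of $M^+$ covers an exposed $+$ run. Lengthening such a run therefore leaves $W(X^+)$ unchanged, and cannot decrease $D$. In the same way, lengthening an exposed $-$ run cannot increase $D$.

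In $\sigma(d_2)$, insert a $+$ segment at an end of $B_2$ so that the part between $\lambda$ and $\rho$ has length $m$. In $\sigma(d_1)$, do the same with a $-$ segment at an end of $B_1$. Lemma 6 then gives
$$
D(\sigma(d_2))-D(\sigma(d_1))\le\Delta(m). \tag{7}
$$

For a bound in the other direction, identify the runs of the two profiles. Let $\tilde\sigma(d)$ be obtained by giving the sign $+$ to all runs that belong to both $B_1$ and $B_2$. They merge into one run $\tilde e$, which contains $e_d$.

On the window $B_i$, Lemma 6 shows that $\tilde\sigma(d_i)$ has $D\ge g(|B_i|)$. This means that the edge joining the ends of $B_i$ can still be used in an optimal matching, so this window still has no free point. By (c), $\tilde\sigma(d_i)$ and $\sigma(d_i)$ have the same blocks and the same value of $D$.

The run $\tilde e$ is exposed in $\tilde\sigma(d_1)$. This is clear if it touches an end of $B_1$. Otherwise it consists of all the runs of $B_2$, so its length is
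$$
|B_2|-(d_2-d_1)\ge2\ell/3>|B_1|/3,
$$
and (4) prevents a forced edge from covering it.

Hence $W(X^+)$ is the same for $\tilde\sigma(d_1)$ and $\tilde\sigma(d_2)$. The matching $M^-$ of $\tilde\sigma(d_2)$ contains the edge $B_2$. Using it as a competitor for $\tilde\sigma(d_1)$, we get
$$
D(\sigma(d_2))-D(\sigma(d_1))\ge g(|B_2|)-g(|B_2|-d_2+d_1)\ge g'(2\ell)(d_2-d_1).
$$
Together with (7), this proves the lemma. $\square$

Let $n(\ell,L)$ be the probability that a point at the origin is free in $[-L,L]$ and that its right block has length in $[\ell,2\ell)$.

**Lemma 10.** *If $1\le\ell\le L/(48\Lambda)$, then $n(\ell,L)\lesssim\ell^{-1/2}(\ell/L)^{1-\gamma}$.*

**Proof.** Consider the stationary sequence of run lengths. Whenever the left end of a run satisfies the event defining $n(\ell,L)$, in the window centered at that point, let this run send a unit mass to the longest run of the block.

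Let $J_e$ be a run $e$ extended by $2\ell+L/2$ on each side. A block that sends mass to $e$ is a block of $J_e$, by (b). In particular $e$ receives at most one unit. By stationarity, the mean masses sent and received are equal. So $n(\ell,L)$ is at most the probability that a given run $e$ is the longest run of a block of $J_e$ of length in $[\ell,2\ell)$.

Write the profile on $J_e$ as in Lemma 9, with $|\lambda|=|\rho|=L/2$. The length $d$ of $e$ has density $\mu$ and is independent of $(\lambda,w_1,w_2,\rho)$. Given $w_1,w_2$, the first runs of $\lambda$ and $\rho$ have densities of the form
$$
\frac{\mu(s+y)}{\int_s^\infty\mu}\lesssim\ell^{1/2}y^{-3/2},\qquad s\le2\ell.
$$
Apply Lemma 8 with $6\ell$ and $L/4$, and then Lemmas 7 and 9. This gives
$$
\mathbf E\big[\,|\mathcal A|\ \big|\ w_1,w_2\big]\lesssim\ell\,(\ell/L)^{1-\gamma}.
$$

In each of the two intervals of length $\ell/4$ adjacent to $e$, take the longest piece of constant sign. Let $T$ be the smaller of the two lengths. It depends only on $w_1,w_2$, and $\mathbf E\,T^{-3/2}\lesssim\ell^{-3/2}$ by (2). If $e$ is the longest run of a block of length at least $\ell$, then $d\ge T$: either $d>\ell/2$, or the block contains one of the two intervals. Therefore
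$$
n(\ell,L)\le\mathbf E\int_{\mathcal A\cap[T,\infty)}\mu\ \lesssim\ \mathbf E\big[T^{-3/2}|\mathcal A|\big]\lesssim\ell^{-1/2}(\ell/L)^{1-\gamma}.\qquad\square
$$

**Proof of the upper bound in Theorem 1.** For the window $[0,4L]$, count the free points of all chains that lie in $[L,3L]$. By (a), their mean number is at least $2L\,\pi(4L)$.

Those whose right block is longer than $L/(48\Lambda)$ number $O(1)$ in each chain, and the mean number of chains meeting the window is $O(\sqrt L)$. For any other point $x$, the right block is also a block of $[x-L,x+L]$. Blocks shorter than $1$ give $\varphi(x)\ge1$, so they have probability at most $f_1(L,L)$. Lemmas 7 and 10 now give
$$
\pi(4L)\lesssim L^{-1/2}+L^{\gamma-1}\sum_{i\ge0,\ 2^i\le L}2^{i(1/2-\gamma)}.
$$
This is the stated bound in each of the three cases. $\square$

## 7. The lower bound

Since $\pi$ is nonincreasing, it suffices to consider large $L$.

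The case $\gamma<1/2$ is short. Exactly $|F(L)-F(0)|$ chains have an odd number of points in $[0,L]$, and each of them has a free point. With the upper bound, this gives
$$
\sqrt L\lesssim 2\int_0^{L/2}\pi(x)\,dx\lesssim\sqrt{\varepsilon L}+L\,\pi(\varepsilon L).
$$
A small fixed $\varepsilon$ yields $\pi(L)\gtrsim L^{-1/2}$.

From now on let $\gamma\ge1/2$. We show that every scale contributes to $\pi$. The notation $\delta\ll L$ means that $\delta/L$ is below a sufficiently small constant depending on $\gamma$.

**Lemma 11.** *If $1\le\ell\ll L$, then $\Psi(\ell,L)\gtrsim L^{\gamma-1}$.*

**Proof.** Let $h=\lceil\sqrt\ell\,\rceil$ and take the window $[0,N]$, where $N$ is a large fixed multiple of $L$. By (5) and Lemma 7,
$$
\int_{3L}^{N-3L}f_h(x,N-x)\,dx\ge2h\,g(N)-O(hL^\gamma)\ge hL^\gamma. \tag{8}
$$

Fix $s\in[3L,N-3L]$, and let $U=[s,s+m]$ with $m\in[\ell,2\ell]$. By Lemma 6, $\int_U\varphi_{k,h}\le\Delta(m)$, where $\lambda$ is $\sigma_{k-h}$ on $[0,s]$ and $\rho$ is $\sigma_k$ on $[s+m,N]$. These profiles come from independent walks started at the heights
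$$
\alpha=F(s)+h-k,\qquad\beta=F(s+m)-k.
$$
Put $A=1+\max(|\alpha|,|\beta|)/\sqrt\ell$. By (1), given $\alpha$ and the increments of $F$ on $U$, the two profiles are $(O(A),\ell)$-regular, with laws that depend only on $\alpha,\beta$.

The integral $\int_U\varphi_{k,h}$ vanishes unless $F$ visits $[k-h,k)$ on $U$. This requires an oscillation of at least $\max(|\alpha|,|\beta|)-h$. Index the levels by $\alpha$. For given $\alpha$, the probability of such a visit together with a given value of $\beta$ is $O(\ell^{-1/2}A^{-6})$, uniformly in $m$. Indeed, one half of $U$ carries half of the oscillation, which has probability $O(A^{-6})$ by Doob's inequality. The increment over the other half takes any prescribed value with probability $O(\ell^{-1/2})$.

Lemma 8 therefore gives
$$
\ell\int_s^{s+\ell}f_h(x,N-x)\,dx\lesssim\sum_{\alpha,\beta}\ell^{-1/2}A^{-4}\,\ell^2\,\Psi(\ell,L)\lesssim\ell^{5/2}\,\Psi(\ell,L).
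$$
Summing over $O(L/\ell)$ values of $s$ and using (8), we find $hL^\gamma\lesssim L\sqrt\ell\,\Psi(\ell,L)$. $\square$

We must still pass from $\Psi$ to the true law of a chain, in which long runs are typically separated by many short ones.

For $\delta\ge1$, a *$\delta$-cluster* is a profile with an even number $2j\ge0$ of runs and total length at most $\delta$. Its signs are chosen so that they alternate with those of its neighbors. We draw it from the measure $\sum_j\mu^{\otimes2j}$, restricted to total length at most $\delta$ and normalized. The normalizing constant is
$$
Z_\delta=\sum_{j\ge0}\mathbf P\Big(\max_{[0,\delta]}S\ge2j\Big)\gtrsim\sqrt\delta. \tag{9}
$$

**Lemma 12.** *If $1\le\delta\ll L$, then*
$$
\Psi^*:=\iint_{y,y'\ge\delta}\kappa_\delta(y)\kappa_\delta(y')\,\Phi_{L/2}(y,y')\,dy\,dy'\gtrsim L^{\gamma-1}.
$$

**Proof.** Put
$$
z(u)=(\delta^\gamma+u^\gamma)^{1/\gamma},\qquad u_0=(2\Lambda+2)\delta,\qquad H=10\,(u_0+z(u_0))\asymp\delta.
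$$
The square $y,y'\le H$ contributes at most $8(H/\ell)^2\,\Psi(H,L)$ to $\Psi(\ell,L)$. Take for $\ell$ a large fixed multiple of $\delta$. Lemmas 7 and 11 and the symmetry of $\Phi_L$ give
$$
\iint_{y'>H}\kappa_\delta(y)\kappa_\delta(y')\Phi_L(y,y')\,dy\,dy'\gtrsim L^{\gamma-1}.
$$
The part $y\ge\delta$ is at most $\Psi^*$. For the part $y<\delta$, it is enough to prove that
$$
\frac1\delta\int_H^\infty\kappa_\delta(s)\int_0^\delta\Phi_L(y,s-y)\,dy\,ds\lesssim\Psi^*. \tag{10}
$$

Fix $s\ge H$. Let $\lambda$ and $\rho$ have independent runs with density $\mu$, their first runs having signs $-$ and $+$ respectively. Put
$$
K(w)=D(\lambda\,w\,{-^{s-|w|}}\,\rho),
$$
computed in the window of radius $3L/4$ centered at the right end of $\lambda$. By Lemma 6, the inner integral in (10) is at most $\mathbf E[K(+^\delta)-K(\emptyset)]$.

We first move the $+$ run away from $\lambda$. We claim that $K(-^u\,{+^{z(u)}})$ is nondecreasing for $0\le u\le u_0$. If $x_1<x_2$ are the ends of the $+$ run, the derivative is
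$$
-\varphi(x_1)+(1+z')\,\varphi(x_2).
$$
This is nonnegative if $x_1$ is not free. If $x_1$ is free, so is $x_2$. Indeed, a forced edge at $x_2$ would cover the next run, which is longer than $z$, contrary to (4). In this case
$$
\varphi(x_1)\le g'(u)+g'(z),\qquad\varphi(x_2)\ge g'(z),
$$
and the claim follows from $z'g'(z)=g'(u)$.

Now take $x$ uniform in $[2\Lambda\delta,(2\Lambda+1)\delta]$ and an independent $\delta$-cluster $\zeta$. Consider $K(-^x\,\zeta\,{+^y})$. For $y=\delta$ it equals $K(\emptyset)$, by Lemma 4 and (c). For $y=u_0+z(u_0)-x-|\zeta|$, Lemma 6 and the claim show that it is at least $K(+^\delta)$. So $K(+^\delta)-K(\emptyset)$ is at most the integral, over this range of $y$, of $\varphi$ at the right end of the run $+^y$. The two runs adjacent to that jump have lengths $y\in[\delta,H]$ and $y'=s-x-|\zeta|-y\ge\delta$.

On the left of the run $+^y$ we see the cluster, then a run of length $x+r$, where $r$ is the first length in $\lambda$, and then independent runs. The density of $x+r$ is supported in $(\delta,\infty)$ and is $O(\kappa_\delta)=O(\sqrt\delta\,\mu)$. By (9), the law of this whole sequence is at most a constant times the law of independent runs with density $\mu$. Here we use that different numbers of runs in the cluster correspond to disjoint events.

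Multiply by $\kappa_\delta(s)/\delta\lesssim\kappa_\delta(y)\kappa_\delta(y')$ and integrate over $s$. Change variables from $s$ to $y'$, and shrink the window to radius $L/2$ around the jump. The comparison of laws then gives (10). $\square$

**Proof of the lower bound in Theorem 1 for $\gamma\ge1/2$.** Let $1\le\eta\ll L$ and $\delta=4\eta$. For a jump $v$, using the window $[v-L/4,v+L/4]$, put
$$
\chi_\eta(v)=\mathbf 1_{\{v\text{ free}\}}\sum_{\pm}\Big(g'(\ell_\pm)\mathbf 1_{\{\ell_\pm\ge\eta\}}+g'(L/4)\Big).
$$

Fix $s\ge2\delta$ and $p\in[3\eta,s-4\eta]$. Let $\lambda,\rho$ be as in the last proof, with $\lambda$ ending at $0$, and let $\zeta$ be an independent $\eta$-cluster. In the window of radius $L/3$ centered at $p$, define
$$
V(y)=D(\lambda\,{+^y}\,{-^{s-y}}\,\rho),\qquad V_\zeta(x)=D(\lambda\,{+^x}\,\zeta\,{-^{x'}}\,\rho),\quad x'=s-x-|\zeta|.
$$
By Lemma 6, $V(x)\le V_\zeta(x)\le V(x+\eta)$. Hence
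$$
\int_p^{p+\eta}\Phi_{L/2}(y,s-y)\,dy\le\mathbf E[V(p+\eta)-V(p)]\le\mathbf E\int_{p-\eta}^{p+\eta}V_\zeta'(x)\,dx. \tag{11}
$$
In the last integral, $x,x'\ge2\eta$.

Varying $x$ translates all jumps of the cluster, including its two ends. If none of them is free, then $V'_\zeta=0$. Otherwise only two terms of (3) vary: the block on the left of the first free jump and the block on the right of the last one. Both have length at least $2\eta$. Each is either longer than $L/4$ or, by (b), a block of the window used for $\chi_\eta$ at that jump. Thus
$$
V_\zeta'(x)\le\sum_v\chi_\eta(v),
$$
where the sum is over the jumps of the cluster.

Multiply (11) by $\kappa_\delta(p)\kappa_\delta(s-p)/\eta$ and integrate over $p$ and $s$. Since $\kappa_\delta$ changes by bounded factors over distances $O(\eta)$, we obtain
$$
\Psi^*\lesssim\iint_{x,x'\ge2\eta}\kappa_\delta(x)\kappa_\delta(x')\,\mathbf E\sum_v\chi_\eta(v)\,dx\,dx'.
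$$
Use $\kappa_\delta\lesssim\sqrt\eta\,\mu$ and (9). For a chain with independent run lengths $(d_i)$ of density $\mu$, this becomes
$$
\Psi^*\lesssim\sqrt\eta\,\sum_{j\ge0}\mathbf E\Big[\mathbf 1_{\{d_0\ge2\eta,\ d_1+\dots+d_{2j}\le\eta,\ d_{2j+1}\ge2\eta\}}\sum_v\chi_\eta(v)\Big],
$$
where $v$ ranges over the jumps between runs $0$ and $2j+1$. A jump belongs to at most one such pattern. By stationarity, the sum over $j$ is at most $\mathbf E\chi_\eta(0)$. Lemma 12 now gives
$$
\mathbf E\chi_\eta(0)\gtrsim\eta^{-1/2}L^{\gamma-1}. \tag{12}
$$

Finally, let $\eta$ range over the powers of two with $1\le\eta\ll L$. Summing geometric series shows that
$$
\sum_\eta\eta^{1-\gamma}\chi_\eta(0)\lesssim\mathbf 1_{\{0\text{ is free in }[-L/4,L/4]\}}.
$$
With (12), this yields
$$
\pi(L/4)\gtrsim L^{\gamma-1}\sum_\eta\eta^{1/2-\gamma}.
$$
The sum is of order $\log L$ if $\gamma=1/2$ and of order $1$ if $\gamma>1/2$. This completes the proof of Theorem 1. $\square$

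## 8. Consequences for the algorithm

Apply the indicators to every chain in $[0,L]$, and let $N_L$ be the number of points left unmatched. By Lemma 5 and (a),
$$
L\,\pi(L)\le\mathbf EN_L\le2\int_0^{L/2}\pi(x)\,dx.
$$
Theorem 1 therefore gives the following.

**Corollary 13.** *For $L\ge2$, $\mathbf EN_L$ is of order $\sqrt L$ if $\gamma<1/2$, of order $\sqrt L\log L$ if $\gamma=1/2$, and of order $L^\gamma$ if $\gamma>1/2$.*

This quantifies the parallel use of the indicators suggested in [1]. A processor that holds a window of length $L$ must leave this many points undecided on average, whatever exact method it uses.

The corollary also bears on the running time. The algorithm of [1] stops only after it has evaluated all indicators of the remaining points. If $n_k$ points remain in chain $k$, this takes at least $n_k^2/4-n_k$ evaluations of $g$. The remaining points include the free ones, and the mean number of chains is $O(\sqrt L)$. By the Cauchy–Schwarz inequality, for $\gamma>1/2$,
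$$
\mathbf E\sum_kn_k^2\gtrsim\frac{(\mathbf EN_L)^2}{\sqrt L}\asymp L^{2\gamma-1/2}.
$$
On Poisson data, the mean number of evaluations made by that algorithm is thus superlinear for every $\gamma\in(3/4,1)$.
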